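\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\restate}[3]{\par\medskip\noindent\textbf{#1~\ref{#2} (Restated)}\ \textit{#3}\par\medskip}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\hist}{\mathsf h}
\newcommand{\pair}[1]{\langle #1\rangle}
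\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}

\title{Square-Root Regret for Inventory Control with Censored Markov Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inventory control when demand follows an unknown Markov chain and only sales are observed. A stock-out hides the state of the chain, so the optimal policy depends on the history, and the observability conditions behind known polynomial square-root regret bounds for POMDPs fail. We show that no such condition is needed. Our results apply to any exogenous chain whose state is revealed exactly when it lies in a set chosen by the agent. We prove that the error of a model's value prediction is, on every trajectory, a linear function of its multi-step transition probabilities, with coefficients that the agent can compute. This gives regret $\widetilde O(\sqrt{S^3H^5K})$ against the optimal history-dependent policy over $K$ episodes of length $H$ with $S$ states. The dependence on $S$ and $K$ is minimax optimal for the class, up to logarithms. For the newsvendor problem on one trajectory of length $T$ with mixing time $\tau$, we obtain regret $\widetilde O(S^2\tau^3\sqrt T)$. For second-order Markov demand, in contrast, episodic regret can be linear for exponentially many episodes.
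\end{abstract}

\section{Introduction}

A retailer learns about demand from sales. If stock is left at the end of a period, demand is known exactly. If the shelf is empty, the retailer knows only that demand was at least the stock. For independent demands this censoring is well understood, and regret of order $\sqrt T$ is attainable in the standard inventory models \cite{huh,zcs,agrawal}. Demand is often serially correlated, however, and the basic model of such correlation is a Markov chain \cite{bcs}. Censoring then has a second effect. Besides slowing estimation, it hides the state from which the next demand will be drawn. Even a retailer who knows the chain may overstock in order to see that state.

The resulting problem is a Partially Observable Markov Decision Process (POMDP). Square-root regret with polynomial factors is known for POMDPs whose one-step observations identify the state distribution \cite{liu,rmr}. That condition fails here, since all demands above the stock level look alike. The retailer could pay for information by overstocking for a while and then commit to an estimated model, which gives regret with exponent $2/3$. For general POMDPs in which information requires special actions, this exponent cannot be improved with polynomial factors \cite{chen}. If capacity is limited, even this strategy is unavailable, and the chain need not be identifiable. To our knowledge, it has been open whether censored Markov demand admits square-root regret with polynomial factors against the optimal policy.

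We answer this question affirmatively. We work with \emph{censored Markov chain} (CMC) problems, in which a chain evolves independently of the agent and is observed only when it falls in a set that the agent controls. The class includes lost-sales systems with lead times, perishability and capacity limits, as well as search for a moving target. In the episodic setting we make no assumption on the transition probabilities or on how often the state is seen.

\paragraph{Contributions.} We prove the following.
\begin{itemize}[leftmargin=0.5cm,itemsep=0.05cm]
\item The difference between a model's predicted value and the realized return is linear in the model's multi-step transition probabilities. The coefficients are observable. At the true model, the same linear form is a martingale transform with small variance (Sections~\ref{sec:plans}--\ref{sec:linear}).
\item An optimistic elimination algorithm has regret $\widetilde O(\sqrt{S^3H^5K})$ in every episodic CMC problem. The bound does not depend on the number of actions or inventory configurations (Section~\ref{sec:episodic}).
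\item For the newsvendor problem without resets, a variant has regret $\widetilde O(S^2\tau^3\sqrt T)$, given only a bound $\tau$ on the mixing time (Section~\ref{sec:single}).
\item Every algorithm has regret $\Omega(\sqrt{S^3K})$ on some CMC problem with $H=3$. For second-order Markov demand, the worst-case regret is $\Omega(\min\{K,2^{H/8}\sqrt K\})$ (Section~\ref{sec:lower}).
\end{itemize}
These results are statistical. Our algorithms optimize over a set of POMDPs and are not computationally efficient.

\paragraph{Related work.} Bensoussan, \c{C}akany{\i}ld{\i}r{\i}m and Sethi \cite{bcs} study censored Markov demand with a known chain. Gundem and Qi \cite{gundem} learn under censored and dependent demand from offline data. Lugosi, Markakis and Neu \cite{lugosi} allow arbitrary demand sequences, but their benchmarks are fixed or rarely changing order quantities. Wan et al.\ \cite{wan} determine the minimax regret for MDPs driven by unobserved i.i.d.\ exogenous inputs. Ryabchenko and Mou \cite{rm} consider controlled linear MDPs in which the state is observed with a probability that depends only on the action. Their regret bound requires a feature map estimated beforehand from exploratory transitions. In our problem the observation event depends on the hidden state, and no such data are given. Appendix~\ref{app:related} discusses further work and the origins of the tools we use.

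\section{Problem Setting}\label{sec:setting}

\paragraph{Censored Markov chain problems.} Let $\cS$ be a set of $S$ states, $\cA$ a finite set of actions, and $H$ a horizon. A \emph{model} is a sequence $P=(P_1,\dots,P_H)$ of stochastic matrices on $\cS$. It generates a chain with $X_0=x_0$ fixed and $X_h\sim P_h(X_{h-1},\cdot)$, regardless of the agent's actions.

In step $h$ the agent knows the history $\hist_{h-1}=(a_1,o_1,\dots,a_{h-1},o_{h-1})$ and chooses $a_h$. This determines a \emph{\textbf{reveal set}} $B_h=B(\hist_{h-1},a_h)\subseteq\cS$. If $X_h\in B_h$, the agent observes $o_h=X_h$, and we say that a \emph{\textbf{reveal}} occurs. Otherwise it observes $o_h=\bot$. The return is $R=R(\hist_H)\in[0,1]$. The maps $B$ and $R$ are known and $P$ is unknown.

A policy $\pi$ maps histories to actions. Its expected return under $P$ is $V^{P,\pi}$. Randomization cannot increase the optimal value, so we take policies to be deterministic. Policies and the maps $B,R$ are defined on all action--observation sequences, including impossible ones.

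\begin{example}[Lost sales]\label{ex:inventory}
Let $X_h\in\{0,\dots,S-1\}$ be demand. Let the available stock $I_h$ be any known function of the orders placed so far and of past sales. This permits lead times, expiry dates and capacity limits. Observing the sales $\min\{X_h,I_h\}$ is equivalent to using the reveal set $\{x:x<I_h\}$. Ordering, holding and disposal costs are functions of the history. A linear lost-sales penalty is not observed, but
\[
(X_h-I_h)^+=X_h-\min\{X_h,I_h\},
\]
and $\E X_h$ does not depend on the policy. Dropping the term $X_h$ therefore gives an observable \emph{pseudo-cost} with the same expected regret, as in \cite{agrawal}.
\end{example}

\begin{example}[Search and tracking]
A target moves among $S$ cells, and the agent places sensors on a feasible set of cells \cite{macphee,track}. The return may be any bounded function of the placements and detections. A cell-dependent probability of overlooking the target is covered by giving each cell a second copy that lies in no reveal set.
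\end{example}

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$. For a model $Q$, put $Q_{i,k}=Q_{i+1}\cdots Q_k$ if $i<k$, $Q_{k,k}=I$, and $Q_{i,k}=0$ if $i>k$. Matrices act on functions by $Qf(x)=\sum_yQ(x,y)f(y)$, and $\osc f=\max f-\min f$. Once a policy is fixed, $\hist\oplus o$ denotes $\hist$ extended by the policy's action and the observation $o$. We write $\hist\oplus\bot^n$ for $n$ such extensions by $\bot$. The notation $\widetilde O$ hides logarithmic factors.

\section{CMC Problems as Decision Processes between Reveals}\label{sec:plans}

Between two reveals the agent sees only $\bot$. A policy therefore follows a fixed sequence of actions until the next reveal. This description is used for censored demand in \cite{mjk} and for action-triggered observations in \cite{rm}.

Fix a model $Q$ and a policy $\pi$. Let $\hist$ be a history that ends with a reveal of state $s$ at time $i$. We count the empty history as a reveal of $x_0$ at time $0$. Let $V^{Q,\pi}(\hist)$ be the expected return when $\pi$ continues from $\hist$ and the chain continues from $X_i=s$ under $Q$. This is defined even if $Q$ gives $\hist$ probability zero. The \emph{\textbf{plan}} at $\hist$ is the sequence $(a_k,B_k)_{k>i}$ of actions and reveal sets along $\hist\oplus\bot^{H-i}$. The values of its possible outcomes are
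\[
f_k(y)=V^{Q,\pi}(\hist\oplus\bot^{k-i-1}\oplus y)\quad(k>i,\ y\in B_k),\qquad f_\bot=R(\hist\oplus\bot^{H-i}).
\]

Define functions $g_k,c_k$ on $\cS$ by $g_H\equiv f_\bot$ and, for $k=H,\dots,i+1$,
\begin{equation}\label{eq:recursion}
c_k(y)=\begin{cases}f_k(y)-g_k(y),&y\in B_k,\\0,&y\notin B_k,\end{cases}\qquad g_{k-1}=Q_k(g_k+c_k).
\end{equation}
Set $c_k=0$ for $k\le i$. Thus $c_k(y)$ is the change in value caused by revealing $y$ at time $k$, compared with suppressing that reveal and continuing the plan.

\begin{lemma}[Values of a plan]\label{lem:plan}
For $i\le k\le H$, the number $g_k(x)$ is the expected return under $Q$ when $\pi$ continues from $\hist\oplus\bot^{k-i}$ and $X_k=x$. Moreover, $\Phi(h,x)=f_\bot+\sum_{k=1}^HQ_{h,k}c_k(x)$ satisfies
\[
\Phi(i,s)=V^{Q,\pi}(\hist),\qquad\Phi(h,y)=f_h(y)\quad(h>i,\ y\in B_h),\qquad\Phi(H+1,\cdot)=f_\bot.
\]
\end{lemma}

The proof is in Appendix~\ref{app:linear}. One function $\Phi$ gives the value at the start of the plan and at each of its possible ends. The matrices $Q_{h,k}$ in its definition are those of the uncensored chain, and are the same for all plans.

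\section{Exogeneity Yields a Linear Representation}\label{sec:linear}

The probability of a long censored stretch is a product of transition matrices and projections, and exponentially many such products can occur. Two periods of Example~\ref{ex:inventory} show how to avoid them. Suppose the stock is $I_1$ and, after a stock-out, $I_2$. For $y<I_2$,
\[
\Pr(X_1\ge I_1,\,X_2=y)=P_{0,2}(x_0,y)-\sum_{x<I_1}\Pr(X_1=x)\,P_{1,2}(x,y).
\]
All events inside $\Pr$ are visible to the retailer. This is a linear equation, with observable coefficients, for the probabilities of reaching $y$ at time $2$. We now show that equations of this kind account for the whole value of any policy.

A \emph{\textbf{target}} is a pair $j=(k,y)\in\cJ=[H]\times\cS$. For each model $Q$, let
\[
\theta_j^Q=\big(Q_{h,k}(x,y)\big)_{0\le h\le H,\ x\in\cS}\in[0,1]^d,\qquad d=S(H+1).
\]
Fix $(Q,\pi)$ and consider a trajectory of $\pi$. Let $0=t_0<t_1<\dots<t_U\le H$ be its reveal times, and put $t_{U+1}=H+1$. Let $c^u_k$ be the coefficients \eqref{eq:recursion} of the plan adopted at time $t_u$. Let $e_u\in\R^d$ be the basis vector indexed by $(t_u,X_{t_u})$, with $e_{U+1}=0$. The \emph{\textbf{features}} of the trajectory are
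\begin{equation}\label{eq:features}
z_{k,y}=\sum_{u=0}^Uc_k^u(y)\,(e_u-e_{u+1}),\qquad(k,y)\in\cJ.
\end{equation}
They can be computed from $Q$, $\pi$ and the observations. We write $u(h)$ for the index with $t_{u(h)}<h\le t_{u(h)+1}$, which identifies the plan in force in step $h$.

\begin{theorem}[Linear representation]\label{thm:linear}
For every model $Q$ and policy $\pi$, the features have the following properties.
\begin{itemize}[leftmargin=0.5cm]
\item \textbf{(Exactness)} On every trajectory, $V^{Q,\pi}-R=\sum_{j\in\cJ}\pair{z_j,\theta_j^Q}$.
\item \textbf{(Martingale form)} For every model $P$ and target $j=(k,y)$,
\begin{equation}\label{eq:martingale}
\pair{z_j,\theta_j^P}=\sum_{h=1}^kc_k^{u(h)}(y)\big(P_{h-1,k}(X_{h-1},y)-P_{h,k}(X_h,y)\big).
\end{equation}
If $P$ generates the chain, this quantity has mean zero and variance at most $P_{0,k}(x_0,y)$.
\item \textbf{(Boundedness)} $\|z_j\|_1\le2H$, and $|\pair{z_j,\theta}|\le H$ for all $\theta\in[0,1]^d$.
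\end{itemize}
The two identities hold for any real-valued return. Only the bounds use $R\in[0,1]$.
\end{theorem}

See Appendix~\ref{app:linear} for the proof. If $Q$ overestimates the value of $\pi$, then playing $\pi$ produces linear constraints that $Q$ violates and the true model satisfies. No separate exploratory action is needed to obtain them.

\section{Episodic Learning and Its Regret}\label{sec:episodic}

The agent plays $K$ episodes, each with an independent copy of the chain. In the inventory example, an episode is a selling season. Before episode $n$ the agent selects a policy $\pi^n$ using its earlier observations. Its regret is
\[
\cR_K=\sum_{n=1}^K\Big(\max_\pi V^{P,\pi}-V^{P,\pi^n}\Big).
\]
The benchmark knows $P$ and is subject to the same censoring as the agent.

\subsection{Optimistic Elimination for CMC Problems}

We rescale each target according to its variance bound. For $j=(k,y)$, let
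\[
\alpha_j^Q=\sqrt{Q_{0,k}(x_0,y)+1/S},\qquad\bar\theta_j^Q=\theta_j^Q/\alpha_j^Q.
\]
Then $\sum_j(\alpha_j^Q)^2=2H$, and the entries of $\bar\theta^Q_j$ lie in $[0,\sqrt S]$.

Algorithm~\ref{alg:main} proceeds in \emph{runs}, each of which repeats one optimistic policy. A target is \emph{flagged} when the optimistic model violates its constraint by a factor of at least $\kappa$. A run ends once the number $\ell$ of flagged targets is large enough relative to the observed shortfall $W$. Each target can be flagged at the end of only $\widetilde O(d)$ runs, so this rule bounds the total shortfall.

\begin{algorithm}[ht]
\caption{CMC-Elim}\label{alg:main}
\textbf{Parameters:} logarithmic factor $\iota$, thresholds $\kappa$ and $\Gamma$.
\begin{algorithmic}[1]
\STATE Let $\cQ$ be the set of all models.
\LOOP
\STATE Choose $(Q,\pi)$ maximizing $V^{Q,\pi}$ over $Q\in\cQ$ and all policies. Set $m=0$.
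\REPEAT
\STATE Increase $m$ by one and play $\pi$ for an episode. Record its return $R^m$ and features $z_j^m$ for $(Q,\pi)$.
\STATE Set $\bar z_j=(2\sqrt{m\iota})^{-1}\sum_{n\le m}z_j^n$ for all $j\in\cJ$.
\STATE Set $\ell=\#\{j:|\pair{\bar z_j,\bar\theta_j^Q}|\ge\kappa\}$ and $W=\sum_{n\le m}(V^{Q,\pi}-R^n)$.
\UNTIL{$m\ge\kappa^2$, $\ell\ge1$ and $W\le\Gamma\sqrt{m\ell}$}
\STATE Keep in $\cQ$ only the models $Q'$ with $|\pair{\bar z_j,\bar\theta_j^{Q'}}|\le1$ for all $j\in\cJ$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The algorithm halts after $K$ episodes in total. The maximum in line 3 exists because $\cQ$ is compact and there are finitely many policies. If $\cQ$ becomes empty, the agent plays arbitrarily.

\subsection{Theoretical Guarantees}

For a failure probability $p\in(0,1)$, set
\[
\iota=\lceil6\log_2(2SHK/p)\rceil,\qquad\kappa=2H\sqrt{S\iota},\qquad\Gamma=8\iota\kappa\sqrt H.
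\]

\begin{theorem}[Episodic regret]\label{thm:episodic}
For every CMC problem and every model $P$, with probability at least $1-p$, Algorithm~\ref{alg:main} satisfies
\[
\cR_K\le70\,\iota^2\sqrt{S^3H^5K}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:episodic}. Rescaling the pseudo-cost of Example~\ref{ex:inventory} gives the inventory guarantee.

\begin{corollary}[Censored Markov demand]
In any lost-sales system of Example~\ref{ex:inventory}, suppose that the pseudo-cost of an episode lies in an interval of length $C$. Using sales data alone, Algorithm~\ref{alg:main} has regret at most $70C\iota^2\sqrt{S^3H^5K}$ against the optimal ordering policy, with probability at least $1-p$.
\end{corollary}

\section{Learning on a Single Trajectory}\label{sec:single}

We next remove the resets. The chain is now time-homogeneous and runs for $T$ steps. The reveal set $B(a)$ depends only on the current action, and step $t$ pays a known reward $r_t=r(a_t,o_t)\in[0,1]$. We assume that some action, the \emph{probe}, has $B(a)=\cS$. It may be costly. This covers the newsvendor problem with perishable stock \cite{bcs}, where an order of $S$ units is a probe.

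The agent knows an integer $\tau\ge1$ such that $P$ belongs to
\[
\cP_\tau=\Big\{Q:\ \max_{x,x'}\|Q^\tau(x,\cdot)-Q^\tau(x',\cdot)\|_{\mathrm{TV}}\le\tfrac12\Big\}.
\]
Let $V_m^Q(x)$ be the optimal expected reward over $m$ steps under $Q$ when $X_0=x$ is known. The regret is $V_T^P(X_0)-\sum_{t\le T}r_t$. In this section and its appendix we set
\[
\iota=\lceil6\log_2(2ST/p)\rceil,\qquad G=30\tau\iota,\qquad L=\tau\iota,\qquad D=S^2(L+1).
\]

\subsection{Plans with Bounded Coefficients}

We apply Sections~\ref{sec:plans}--\ref{sec:linear} with $H=T$ and $R=\sum_tr_t$. Mixing does not bound the time between reveals, since a low order can be censored indefinitely. The immediate bound on the coefficients $c_k$ is therefore $T$. Probing at a fixed frequency would reduce it, but at linear cost. The following lemma obtains small coefficients by adding probes that the policy almost never reaches under its own model.

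\begin{lemma}[Stable plans]\label{lem:stable}
For each $Q\in\cP_\tau$ there is $\rho^Q\in[0,1]$, continuous in $Q$, with $|V_m^Q(x)-m\rho^Q|\le3\tau$ for all $m,x$. There is also a $T$-step policy $\pi^Q$, defined for every initial state, with the following property. For every history $\hist$ ending in a reveal at time $i$, and all $i\le k\le T$ and $x\in\cS$,
\[
|c_k(x)|\le G,\qquad|g_k(x)-R_k-(T-k)\rho^Q|\le G,
\]
where $R_k$ is the total reward recorded in $\hist\oplus\bot^{k-i}$.
\end{lemma}

\subsection{Algorithm and Guarantee}

While following $\pi^Q$, consider the sum over all targets up to time $m$:
\begin{equation}\label{eq:A}
A_m(Q')=\sum_{k\le m}\sum_y\pair{z_{k,y},\theta^{Q'}_{k,y}}
=\sum_{k\le m}\ \sum_{u:\,t_u<k}\Big(Q'_{t_u,k}c_k^u(X_{t_u})-Q'_{t_{u+1},k}c_k^u(X_{t_{u+1}})\Big).
\end{equation}
The second term in parentheses vanishes if $t_{u+1}>k$, so $A_m(\cdot)$ is known at time $m$. Replace every power $(Q')^n$ in \eqref{eq:A} by $(Q')^{\min\{n,L\}}$. Collecting coefficients writes the result as $\pair{F_m,\vartheta^{Q'}}$, where $F_m\in\R^D$ is observable and
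\[
\vartheta^{Q'}=\big((Q')^n(x,y)\big)_{0\le n\le L,\ x,y\in\cS}.
\]

Let $w_m=4G\tau\sqrt{m\iota}$. The algorithm starts with $\cQ=\cP_\tau$ and repeats the following run until time $T$. As before, it plays arbitrarily if $\cQ$ becomes empty.
\begin{enumerate}[leftmargin=0.8cm,itemsep=0.02cm]
\item Choose $Q\in\cQ$ maximizing $\rho^Q$. Probe once, and call this step time $0$ of the run.
\item Follow $\pi^Q$ from the revealed state until the first $m\ge1$ with $|\pair{F_m,\vartheta^Q}|\ge\sqrt{D\iota}\,w_m$.
\item Keep in $\cQ$ only the matrices $Q'$ with $|\pair{F_m,\vartheta^{Q'}}|\le w_m$.
\end{enumerate}

\begin{theorem}[Regret without resets]\label{thm:single}
There is an absolute constant $C$ such that, for every $P\in\cP_\tau$ and every initial state, with probability at least $1-p$,
\[
V_T^P(X_0)-\sum_{t=1}^Tr_t\le C\,S^2\tau^3\iota^{7/2}\sqrt T.
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:single}. Neither needs a lower bound on transition or stationary probabilities. The order $\sqrt T$ is unavoidable already for i.i.d.\ demand \cite{besbes,zcs}.

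\section{Lower Bounds}\label{sec:lower}

The first bound shows that Theorem~\ref{thm:episodic} has the optimal dependence on $S$ and $K$, up to logarithms.

\begin{theorem}[Dependence on the state space]\label{thm:lower}
For $S\ge3$, $H\ge3$ and $K\ge S^5$, there is a CMC problem in which every algorithm has $\E\cR_K\ge\sqrt{S^3K}/200$ under some model.
\end{theorem}

Our representation uses the fact that one revealed state makes the past irrelevant. This fails for a second-order chain, in which $X_h$ depends on $(X_{h-2},X_{h-1})$. The next result shows that polynomial guarantees then fail as well.

\begin{theorem}[Second-order demand]\label{thm:second}
Let $n\ge1$ and $H=4n+2$. There is a perishable inventory problem with demand and stock in $\{0,1\}$, price $1$, unit cost $1/2$ and known delivery restrictions, with the following property. For every $K$ and every algorithm, some second-order Markov demand causes expected regret in profit of at least $\frac1{60}\min\{K,\sqrt{2^nK}\}$.
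\end{theorem}

A binary second-order chain is a function of a four-state chain, so the same bound holds for hidden Markov demand. Both theorems are proved in Appendix~\ref{app:lower}.

\section{Discussion and Future Work}

Censored Markov demand can be learned with square-root regret and polynomial factors against the optimal policy. The agent does not have to identify the chain. Whenever a model overstates the value of a policy, the sales under that policy yield a linear constraint that excludes the model.

Several questions remain. The construction in Theorem~\ref{thm:lower} uses reveal sets that are not nested, so a smaller power of $S$ may be possible for inventory problems. We have not determined the optimal powers of $H$ and $\tau$, or whether Theorem~\ref{thm:single} needs mixing at all. That theorem also does not cover stock carried between periods, which we handle only in the episodic setting. Finally, it would be useful to replace the joint optimization over models and policies by calls to a planner for one model.

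\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Learning from censored demand.} The square-root bounds in \cite{huh,zcs,agrawal} assume independent demands and compare with base-stock policies. Recent work on censored data includes \cite{han,kumar}. Under Markov demand, even the best fixed order can lose a constant per period to a policy that reacts to past sales.

\paragraph{Learning in POMDPs.} Xiong et al.\ \cite{xiong} obtain regret of order $T^{2/3}$, and Russo et al.\ \cite{rmr} obtain order $\sqrt T$ when the observation model is known. Both impose rank conditions on observations that exclude censoring. Hindsight observability \cite{lee} would require lost demand to be disclosed after each episode.

\paragraph{Techniques.} Lemma~\ref{lem:plan} is a form of the classical first-entrance and last-exit decompositions \cite{chung}. Linear relations among hitting probabilities are used in \cite{gupta} to identify Markov chain choice models. Optimistic elimination through on-policy constraints comes from \cite{jiang,du}, and \cite{dong} obtains square-root regret by adapting sample sizes to the observed error. Lemma~\ref{lem:count} is the usual determinant argument \cite{aps,rvr}. The lower bounds end with standard bandit testing arguments \cite{ls}. What we add is the representation for adaptive policies with its variance bound, the stopping rule that counts flagged targets, the stable plans, and the two hard instances.

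\section{Linear Representation: Proofs}\label{app:linear}

\restate{Lemma}{lem:plan}{The number $g_k(x)$ is the expected return from $\hist\oplus\bot^{k-i}$ with $X_k=x$. The function $\Phi$ equals the value at the start of the plan and at each of its outcomes.}

\begin{proof}
The first claim holds for $k=H$. The function $g_k+c_k$ equals $f_k$ on $B_k$ and $g_k$ elsewhere. Conditioning on $X_k$ therefore passes the claim from $k$ to $k-1$. In particular, $g_i(s)=V^{Q,\pi}(\hist)$.

Unrolling \eqref{eq:recursion} gives
\begin{equation}\label{eq:unroll}
g_h=Q_{h,m}g_m+\sum_{k=h+1}^mQ_{h,k}c_k\qquad(i\le h\le m\le H).
\end{equation}
With $m=H$, this shows that $\Phi(h,\cdot)=g_h+c_h$ for $i\le h\le H$. Since $c_i=0$, we get $\Phi(i,s)=g_i(s)$. For $h>i$ and $y\in B_h$, we get $\Phi(h,y)=f_h(y)$. Finally, $Q_{H+1,k}=0$ for all $k\le H$, so $\Phi(H+1,\cdot)=f_\bot$.
\end{proof}

\restate{Theorem}{thm:linear}{The features \eqref{eq:features} satisfy exactness, the martingale form and boundedness.}

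\begin{proof}
\textbf{(i) Exactness.} Let $V^u=V^{Q,\pi}(\hist_{t_u})$ for $u\le U$, and let $V^{U+1}=R$. Lemma~\ref{lem:plan}, applied to the plan adopted at $t_u$, gives
\begin{equation}\label{eq:interval}
V^u-V^{u+1}=\sum_{k=1}^H\Big(Q_{t_u,k}c_k^u(X_{t_u})-Q_{t_{u+1},k}c_k^u(X_{t_{u+1}})\Big)=\sum_{k,y}c_k^u(y)\pair{e_u-e_{u+1},\theta^Q_{k,y}}.
\end{equation}
Terms involving $t_{U+1}$ are zero. Summing over $u$ proves the claim.

\medskip\noindent\textbf{(ii) Martingale form.} Put $M_h=P_{h,k}(X_h,y)$ for $0\le h\le k$, so that $M_k=\ind\{X_k=y\}$. Consider $u$ with $c_k^u(y)\ne0$. Then $t_u<k$, and $y$ belongs to the reveal set that this plan assigns to step $k$. We claim that
\[
\pair{e_{u+1},\theta_j^P}=M_{\min\{t_{u+1},k\}}.
\]
If $t_{u+1}\le k$, this is the definition. If $t_{u+1}>k$, the left side is zero. In that case the plan was still in force in step $k$ and no reveal occurred. Hence $X_k\ne y$, and the right side is zero too.

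The $u$-th term of $\pair{z_j,\theta_j^P}$ is thus $c_k^u(y)(M_{t_u}-M_{\min\{t_{u+1},k\}})$. Writing each difference as a sum of one-step increments gives \eqref{eq:martingale}.

Under $P$, the process $M$ is a martingale, and $c_k^{u(h)}(y)$ is determined by $X_0,\dots,X_{h-1}$. So \eqref{eq:martingale} has mean zero. If $R\in[0,1]$, then $f_k$ and $g_k$ take values in $[0,1]$, and $|c_k^u(y)|\le1$. By orthogonality of martingale increments, the variance is at most
\[
\sum_{h=1}^k\E(M_h-M_{h-1})^2\le\E M_k^2=P_{0,k}(x_0,y).
\]

\noindent\textbf{(iii) Boundedness.} At most $H$ indices $u$ have $t_u<k$. Each contributes at most $2$ to $\|z_j\|_1$ and at most $1$ to $|\pair{z_j,\theta}|$.
\end{proof}

\section{Episodic Learning: Proofs}\label{app:episodic}

\subsection{Technical Lemmas}

\begin{fact}[Bernstein and Azuma--Hoeffding]\label{fact:conc}
Let $\iota>0$. Each of the following bounds holds with probability at least $1-2e^{-\iota}$.
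\begin{enumerate}[label=(\alph*),itemsep=0.02cm]
\item If $Y_1,\dots,Y_m$ are independent and centered, with $|Y_n|\le b$ and $\E Y_n^2\le1$, then $|\sum_nY_n|\le\sqrt{2m\iota}+\frac23b\iota$.
\item If $Y_1,\dots,Y_m$ are martingale differences, each lying in a predictable interval of length $b$, then $|\sum_nY_n|\le b\sqrt{m\iota/2}$.
\end{enumerate}
\end{fact}

\begin{lemma}[Few large violations]\label{lem:count}
Let $x_1,\dots,x_N,v_1,\dots,v_N\in\R^d$ satisfy $\|x_n\|_2\le b_1$ and $\|v_n\|_2\le b_2$, where $b_1,b_2>0$. Let $\iota\ge\max\{4,2\log_2(1+b_1^2b_2^2)\}$ be an integer. Suppose that $|\pair{x_l,v_n}|\le1$ for all $l<n$, and that $|\pair{x_n,v_n}|\ge\sqrt{d\iota}$ for all $n$. Then $N<d\iota$.
\end{lemma}

\begin{proof}
Otherwise, keep the first $N=d\iota$ pairs. Let $\Lambda_n=b_2^{-2}I+\sum_{l<n}x_lx_l^\top$. For $n\le N$ we have $v_n^\top\Lambda_nv_n\le n\le d\iota$. Cauchy--Schwarz then gives $x_n^\top\Lambda_n^{-1}x_n\ge1$, so $\det\Lambda_{n+1}\ge2\det\Lambda_n$. Bounding the determinant by the trace,
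\[
2^{d\iota}\le\det(b_2^2\Lambda_{N+1})\le(1+\iota b_1^2b_2^2)^d.
\]
But $2^{\iota/2}\ge\iota$ and $2^{\iota/2}\ge1+b_1^2b_2^2$, so $2^\iota>1+\iota b_1^2b_2^2$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:episodic}}

\restate{Theorem}{thm:episodic}{With probability at least $1-p$, Algorithm~\ref{alg:main} has $\cR_K\le70\iota^2\sqrt{S^3H^5K}$.}

\begin{proof}
\textbf{Step 1: Concentration.} Condition on the past at the start of a run with pair $(Q,\pi)$. For the analysis, extend the run to $K$ independent episodes of $\pi$. Write $\bar z_j(m),\ell(m),W(m)$ for the statistics after $m$ of them. Define
\[
\Delta=V^{Q,\pi}-V^{P,\pi},\qquad v_j=\frac{\E\pair{z_j,\bar\theta_j^Q}}{2\sqrt\iota},
\]
where the expectation is under $P$. With probability at least $1-p$, for every run, every $j$ and every $\kappa^2\le m\le K$,
\begin{equation}\label{eq:good}
|\pair{\bar z_j(m),\bar\theta_j^P}|\le1,\qquad
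|\pair{\bar z_j(m),\bar\theta_j^Q}-\sqrt m\,v_j|\le\kappa,\qquad
|W(m)-m\Delta|\le\sqrt{m\iota}.
\end{equation}
To see this, note that by Theorem~\ref{thm:linear}, $\pair{z_j,\bar\theta_j^P}$ is centered, has variance at most $1$, and is bounded by $H\sqrt S$. For $m\ge\kappa^2$ we have $H\sqrt S\,\iota\le\frac12\sqrt{m\iota}$. Fact~\ref{fact:conc}(a) thus gives the first inequality. The other two follow from Fact~\ref{fact:conc}(b), with $b=2H\sqrt S$ and $b=1$. There are at most $K$ runs, so the total failure probability is at most $6SHK^2e^{-\iota}\le p$.

Assume \eqref{eq:good} from now on. Then $P$ is never removed from $\cQ$. By optimism, a run of length $m$ contributes at most $m\Delta$ to the regret, and $0\le\Delta\le1$.

\medskip\noindent\textbf{Step 2: Completed runs.} Index the completed runs by $b$. Let $m_b$ be the length of run $b$, and $\ell_b\ge1$ its final number of flagged targets. The stopping rule and \eqref{eq:good} give
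\[
m_b\Delta_b\le\Gamma\sqrt{m_b\ell_b}+\sqrt{m_b\iota}\le2\Gamma\sqrt{m_b\ell_b}.
\]
Fix $j$ and consider the runs that end with $j$ flagged. Apply Lemma~\ref{lem:count} to their final vectors $\bar z_j$ and their parameters $\bar\theta_j^Q$. Each optimistic model satisfies all earlier constraints and violates its own by a factor of at least $\kappa\ge\sqrt{d\iota}$. Also $\|\bar z_j\|_2^2\le H^2K$ and $\|\bar\theta_j^Q\|_2^2\le Sd\le2S^2H$, and $\iota\ge2\log_2(1+2S^2H^3K)$. So there are fewer than $d\iota$ such runs.

Summing over $j$ gives $\sum_b\ell_b\le SH\cdot d\iota\le2S^2H^2\iota$. By Cauchy--Schwarz,
\begin{equation}\label{eq:completed}
\sum_bm_b\Delta_b\le2\Gamma\sqrt{2S^2H^2\iota K}.
\end{equation}

\noindent\textbf{Step 3: The unfinished run.} We show that a run with large $\Delta$ must stop. By exactness and Cauchy--Schwarz,
\[
\Delta=2\sqrt\iota\sum_j\alpha_j^Qv_j\le2\sqrt{2H\iota}\,\|v\|_2.
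\]
If $v=0$, the run contributes no regret. Otherwise, let $v_{(l)}$ be the $l$-th largest of the numbers $|v_j|$. Choose $l_*$ maximizing $l\,v_{(l)}^2$, and put $v_*=v_{(l_*)}$. Then $\|v\|_2^2\le l_*v_*^2\sum_{l\le SH}1/l\le l_*v_*^2\iota$, and so
\[
\Delta\le2\iota\,v_*\sqrt{2Hl_*}.
\]
Let $m_*=\max\{\kappa^2,\lceil4\kappa^2/v_*^2\rceil\}$. Since $v_*\le H\sqrt S\le\kappa$, the ceiling is at most $5\kappa^2/v_*^2$. Using also $\Delta\le1$, we obtain
\begin{equation}\label{eq:mstar}
\sqrt{m_*}\,\Delta\le7\iota\kappa\sqrt{Hl_*}.
\end{equation}
Suppose the run reaches length $m_*$. At least $l_*$ targets have $\sqrt{m_*}|v_j|\ge2\kappa$, so \eqref{eq:good} gives $\ell(m_*)\ge l_*$. Moreover,
\[
W(m_*)\le m_*\Delta+\sqrt{m_*\iota}\le\Gamma\sqrt{m_*l_*}\le\Gamma\sqrt{m_*\ell(m_*)}.
\]
The stopping rule is then met. Hence the unfinished run has length $m\le m_*$, and \eqref{eq:mstar} gives $m\Delta\le\sqrt K\sqrt{m_*}\,\Delta\le\Gamma\sqrt{SHK}$.

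Adding this to \eqref{eq:completed} and substituting $\Gamma=16\iota^{3/2}H^{3/2}S^{1/2}$ yields
\[
\cR_K\le3\Gamma\sqrt{2S^2H^2\iota K}\le70\,\iota^2\sqrt{S^3H^5K}.\qedhere
\]
\end{proof}

\section{Single-Trajectory Learning: Proofs}\label{app:single}

Let $\lambda_n=2^{-\lfloor n/\tau\rfloor}$, so that $\sum_{n\ge0}\lambda_n=2\tau$ and $\sum_{n\ge1}n\lambda_n\le4\tau^2$. For $Q\in\cP_\tau$ we have $\osc(Q^nf)\le\lambda_n\osc f$. For $n',n''\ge n$, both $Q^{n'}f(x)$ and $Q^{n''}f(x')$ are averages of $Q^nf$. Hence
\begin{equation}\label{eq:mix}
|Q^{n'}f(x)-Q^{n''}f(x')|\le\lambda_n\osc f.
\end{equation}
Likewise $|Q^nf(x)-\mu f|\le\lambda_n\osc f$, where $\mu$ is the stationary law of $Q$. We also use $2^\iota\ge4T^2$.

\subsection{Proof of Lemma~\ref{lem:stable}}

\restate{Lemma}{lem:stable}{Each $Q\in\cP_\tau$ has a gain $\rho^Q$, continuous in $Q$, with $|V^Q_m(x)-m\rho^Q|\le3\tau$. It also has a policy $\pi^Q$ whose plans satisfy $|c_k(x)|\le G$ and $|g_k(x)-R_k-(T-k)\rho^Q|\le G$.}

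\begin{proof}
We omit the superscript $Q$ on $V_m$ and $\rho$.

\medskip\noindent\textbf{Step 1: The gain.} For $m\ge1$ and $l\ge0$,
\begin{equation}\label{eq:additive}
V_m+Q^mV_l-1\le V_{m+l}\le V_m+Q^mV_l.
\end{equation}
The upper bound follows by conditioning on $X_0,\dots,X_m$. For the lower bound, replace the last action of an optimal $m$-step policy by a probe and then act optimally. Probing in step $\tau$ similarly gives $0\le V_{\tau+l}-Q^\tau V_l\le\tau$. Thus $\osc V_{\tau+l}\le\tau+\frac12\osc V_l$. Since $\osc V_m\le m$, induction gives $\osc V_m\le2\tau$ for all $m$.

By \eqref{eq:additive}, the sequence $\mu V_m$ is subadditive and $\mu V_m-1$ is superadditive. Fekete's lemma gives a limit $\rho=\lim_m\mu V_m/m$ with $m\rho\le\mu V_m\le m\rho+1$. Hence $|V_m(x)-m\rho|\le3\tau$. The convergence of $V_m(x)/m$ is uniform on $\cP_\tau$, so $\rho$ is continuous in $Q$.

Let $r_a(x)$ be the reward of action $a$ when the state is $x$, and put $\gap(a)=\rho-\mu r_a$. Playing $a$ constantly shows that $\mu V_m\ge m\,\mu r_a$. Therefore $\gap(a)\in[0,1]$.

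\medskip\noindent\textbf{Step 2: The value of an action sequence.} Start the chain at time $h$ from any law. Follow a fixed sequence $a_{h+1},\dots,a_T$ until its first reveal time $J$, with $J=\infty$ if there is none. Let $\sigma=\min\{J,T\}$. Suppose that the expected reward after a reveal at any time $k$ and state is within $4\tau$ of $(T-k)\rho$. We claim that the expected reward $Y$ over steps $h+1,\dots,T$ satisfies
\begin{equation}\label{eq:wald}
\Big|Y-(T-h)\rho+\E\sum_{k=h+1}^\sigma\gap(a_k)\Big|\le8\tau.
\end{equation}
Let $\phi_t(x)=\sum_{k=t+1}^T(Q^{k-t}r_{a_k}(x)-\mu r_{a_k})$, so that $|\phi_t|\le2\tau$. The process
\[
\sum_{k=h+1}^t\big(r_{a_k}(X_k)-\mu r_{a_k}\big)+\phi_t(X_t),\qquad h\le t\le T,
\]
is a martingale. By optional stopping, the expected reward through $\sigma$ is within $4\tau$ of $\E\sum_{k=h+1}^\sigma(\rho-\gap(a_k))$. Adding the reward after $\sigma$ proves \eqref{eq:wald}.

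\medskip\noindent\textbf{Step 3: Optimal plans rarely accumulate a large gap.} For each $(i,s)$, choose an optimal policy for steps $i+1,\dots,T$ from the known state $s$, and take its plan. By backward induction, adopting the chosen plan at each reveal is optimal.

Fix one such plan, and let $J$ be its first reveal time when $X_i=s$. Take $i\le h<T$ with $\Pr(J>h)>0$. Conditionally on $J>h$, probing next and then acting optimally earns at least $(T-h)\rho-4\tau$. The optimal continuation earns no less. So \eqref{eq:wald}, applied with the conditional law of $X_h$, gives
\[
\E\Big[\sum_{k=h+1}^\sigma\gap(a_k)\ \Big|\ J>h\Big]\le12\tau.
\]
Split the plan into consecutive blocks, ending each as soon as its total gap reaches $24\tau$. A complete block has total gap at most $25\tau$. By Markov's inequality, the conditional probability of passing a complete block without a reveal is at most $1/2$. Let $k_*$ be the first time at which the plan's cumulative gap reaches $25\tau\iota$, if such a time exists. At least $\iota$ blocks are complete by then, so $\Pr(J>k_*)\le2^{-\iota}$.

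\medskip\noindent\textbf{Step 4: The policy.} In every plan, replace all actions after $k_*$ by probes. Let $\pi^Q$ use these modified plans. Starting from any reveal, it departs from the optimal policy with probability at most $T2^{-\iota}$. It thus loses at most $T^22^{-\iota}\le1$ in expectation. Its expected reward after a reveal at time $k$ is therefore within $4\tau$ of $(T-k)\rho$, and \eqref{eq:wald} applies to it.

Now enter a modified plan at any time $k\ge i$ and in any state $x$. The gap accumulated through the next reveal, or through time $T$, is at most $25\tau\iota+2$, because at most one action after $k_*$ is played. By Lemma~\ref{lem:plan}, \eqref{eq:wald} and $\iota\ge6$,
\[
|g_k(x)-R_k-(T-k)\rho|\le25\tau\iota+10\tau\le27\tau\iota.
\]
For $y\in B_k$, the history defining $f_k(y)$ differs from $\hist\oplus\bot^{k-i}$ only in its last observation. Hence $|f_k(y)-R_k-(T-k)\rho|\le1+4\tau$. It follows that $|c_k(y)|\le27\tau\iota+5\tau\le G$.
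\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

\restate{Theorem}{thm:single}{With probability at least $1-p$, the regret is at most $CS^2\tau^3\iota^{7/2}\sqrt T$.}

\begin{proof}
Within a run, we count time from its initial probe. For the analysis, we extend the chain and let the run's policy $\pi^Q$ continue for $T$ steps.

\medskip\noindent\textbf{Step 1: Truncation.} Expression \eqref{eq:A} contains at most $2m^2$ terms $(Q')^nc(x)$, each with $|c|\le G$. By \eqref{eq:mix}, truncating the power changes each by at most $2G2^{-\iota}$. Therefore, for all $Q'\in\cP_\tau$,
\begin{equation}\label{eq:truncate}
|A_m(Q')-\pair{F_m,\vartheta^{Q'}}|\le4GT^22^{-\iota}\le G,\qquad\|F_m\|_1\le2m^2SG.
\end{equation}

\noindent\textbf{Step 2: The true model is retained.} Fix a run and $m\le T$. Summing \eqref{eq:martingale} over targets gives
\[
A_m(P)=\sum_{h=1}^m\big(P\psi_h(X_{h-1})-\psi_h(X_h)\big),\qquad\psi_h=\sum_{k=h}^mP^{k-h}c_k^{u(h)}.
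\]
The function $\psi_h$ is determined before step $h$, and $\osc\psi_h\le2G\sum_n\lambda_n=4G\tau$. Runs start at stopping times, so the summands are martingale differences. By Fact~\ref{fact:conc}(b), $|A_m(P)|\le3G\tau\sqrt{m\iota}$ except with probability $2e^{-\iota}$. Together with \eqref{eq:truncate}, this gives $|\pair{F_m,\vartheta^P}|\le w_m$.

A union bound over runs and $m$ has failure probability at most $2T^2e^{-\iota}\le p$. We work on the complementary event. Then $P\in\cQ$ throughout, and $\rho^Q\ge\rho^P$ in every run.

\medskip\noindent\textbf{Step 3: The statistic measures the shortfall.} We claim that on every trajectory of a run,
\begin{equation}\label{eq:shortfall}
m\rho^Q-\sum_{h=1}^mr_h\le|\pair{F_m,\vartheta^Q}|+11G\tau^2.
\end{equation}
Let $i=t_{u_*}$ be the last reveal time not exceeding $m$. For $u<u_*$, equation \eqref{eq:interval} shows that the contribution of plan $u$ to $A_m(Q)$ is $V^u-V^{u+1}$, less the terms with $k>m$. By \eqref{eq:mix}, each omitted term has absolute value at most $2G\lambda_{k-t_{u+1}}$. The times $t_{u+1}\le m$ are distinct, so a lag $n=k-t_{u+1}$ occurs at most $n$ times. The omitted terms thus total at most $2G\sum_nn\lambda_n\le8G\tau^2$.

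By \eqref{eq:unroll}, plan $u_*$ contributes exactly $V^{u_*}-Q^{m-i}g_m(X_i)$, where $g_m$ belongs to that plan. Telescoping gives
\[
\big|A_m(Q)-V^0+Q^{m-i}g_m(X_i)\big|\le8G\tau^2.
\]
The actual history at time $m$ is $\hist_i\oplus\bot^{m-i}$. So Lemma~\ref{lem:stable} shows that every value of $g_m$ is within $G$ of $\sum_{h\le m}r_h+(T-m)\rho^Q$. The same lemma gives $|V^0-T\rho^Q|\le G$. Combining these bounds with \eqref{eq:truncate} proves \eqref{eq:shortfall}.

\medskip\noindent\textbf{Step 4: Summing over runs.} Apply Lemma~\ref{lem:count} in dimension $D$ to the pairs $(F_m/w_m,\vartheta^Q)$ of the completed runs. By \eqref{eq:truncate}, $\|F_m/w_m\|_2^2\le S^2T^3/(4\tau^2\iota)$. Also $\|\vartheta^Q\|_2^2\le S(L+1)\le2S\tau\iota$. The product of these bounds is at most $S^3T^3$, so the condition on $\iota$ holds. Including a possible unfinished run, there are at most $D\iota$ runs.

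Consider a run with $m$ steps after its probe. If $m\ge2$, the stopping rule was not met at time $m-1$. Apply \eqref{eq:shortfall} at that time, and charge $1$ each for the probe and the last step. The shortfall of the whole run relative to $\rho^Q$ per step is at most
\[
\sqrt{D\iota}\,w_m+12G\tau^2.
\]
This also holds if $m\le1$. Finally, $V_T^P(X_0)\le T\rho^P+3\tau$. By optimism and Cauchy--Schwarz, the regret is at most
\[
3\tau+4G\tau D\iota^{3/2}\sqrt T+12G\tau^2D\iota
=O\big(S^2\tau^3\iota^{7/2}\sqrt T+S^2\tau^4\iota^3\big).
\]
If $\tau\le\sqrt T$, the first term dominates. Otherwise the regret is at most $T\le\tau\sqrt T$.
\end{proof}

\section{Lower Bounds: Proofs}\label{app:lower}

\restate{Theorem}{thm:lower}{For $S,H\ge3$ and $K\ge S^5$, some CMC problem has minimax expected regret at least $\sqrt{S^3K}/200$.}

\begin{proof}
Let $n=\lfloor S/3\rfloor\ge S/5$, $\eta=\frac18\sqrt{n/K}$ and $\varepsilon=8n^2\eta\le1$. Models are indexed by $\omega\in\{\pm1\}^{n\times n}$. Each step uses at most $3n$ states, which we label separately.
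\begin{enumerate}[leftmargin=0.8cm,itemsep=0.02cm]
\item The state $X_1=s$ is uniform on $[n]$ and is always revealed.
\item With probability $1/2$, $X_2$ is a private state $\bar s$. Otherwise it is uniform on $[n]\times\{\pm1\}$. The agent chooses $a\in\{\pm1\}^n$, and the reveal set is $\{(i,-a_i):i\in[n]\}$.
\item From $\bar s$, the chain moves to $s$ with probability $1/2$. From $(i,e)$, it moves to each $y\in[n]$ with probability $(1+\varepsilon e\,\omega_{y,i})/(2n)$. The remaining mass goes to a dummy state. The reveal set is $\{s\}$ if $o_2=\bot$, and is empty otherwise.
\end{enumerate}
The return is $\ind\{o_3=s\}$. Any later steps have empty reveal sets.

Given $s$ and $a$, each of the $n$ possible reveals in step 2 has probability $1/(4n)$, whatever $\omega$ is. The return is $1$ with probability
\[
q=\frac14+\frac1{8n}+\eta\sum_ia_i\omega_{s,i}\in\Big[\frac14,\frac12\Big].
\]
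The remaining outcome has probability $3/4-q\ge1/4$. A policy specifies a vector $a(s)$ for each $s$, and its regret in one episode is
\[
\frac{2\eta}n\sum_{s,i}\ind\{a_i(s)\ne\omega_{s,i}\}.
\]

Flipping $\omega_{s,i}$ affects observations only in episodes with $X_1=s$. There it changes two outcome probabilities by $2\eta$, and both are at least $1/4$. Since KL divergence is at most $\chi^2$ divergence, such an episode contributes at most $32\eta^2$. By the chain rule, the divergence over the whole interaction is at most $32\eta^2K/n=1/2$. Pinsker's inequality bounds the total variation distance by $1/2$.

For uniformly random $\omega$, each indicator above therefore has expectation at least $1/4$ in every episode. The average regret is at least $K\eta n/2=\sqrt{n^3K}/16\ge\sqrt{S^3K}/200$.
\end{proof}

\restate{Theorem}{thm:second}{For $H=4n+2$, an inventory problem with binary second-order Markov demand has minimax expected regret at least $\frac1{60}\min\{K,\sqrt{2^nK}\}$.}

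\begin{proof}
Stock perishes after one period. No delivery is possible in odd periods. For each $i\in[n]$, the retailer receives one unit in exactly one of periods $4i-2$ and $4i$, and chooses which. In period $H$ it may stock zero units or one. Let $\mathcal W$ be the set of the $2^n$ possible sets of delivery periods before $H$.

For $w\in\mathcal W$ and $\varepsilon\in[0,1/2]$, define demand as follows. Put $X_1=0$. In each even period $h\le4n$, let $X_h$ be an independent fair bit, and set
\[
X_{h+1}=X_{h-1}+\ind\{h\in w\}X_h\pmod2.
\]
Finally, let $X_H=X_{H-1}$ with probability $(1+\varepsilon)/2$, and let $X_H=1-X_{H-1}$ otherwise. This is a second-order chain, and $X_{H-1}$ is the parity of the demands in the periods of $w$.

Let $a\in\mathcal W$ be the delivery periods chosen in an episode, possibly adaptively. Sales in those periods are independent fair bits and give zero expected profit. If $a\ne w$, the parity includes an unobserved fair bit, so $X_H$ is fair given the observations. If $a=w$, the retailer has seen all bits of the parity. Stocking in period $H$ then earns $\varepsilon/2$ in expectation if the parity is one, and $-\varepsilon/2$ otherwise. The parity is fair given $a=w$, because the last observed bit is drawn after $a$ is determined.

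The optimal expected profit is thus $\varepsilon/4$, and any policy earns at most $(\varepsilon/4)\Pr(a=w)$. If $N_w$ counts the episodes with $a=w$, the expected regret is at least $(\varepsilon/4)(K-\E_wN_w)$.

For $\varepsilon=0$, the law $\Pr_0$ of the interaction does not depend on $w$. Choose $w$ with $\E_0N_w\le K/2^n$, and set $\varepsilon=\frac12\min\{1,\sqrt{2^n/K}\}$. The two laws differ only in the last observation of episodes with $a=w$. By the chain rule,
\[
\mathrm{KL}(\Pr_0\,\|\,\Pr_w)\le-\tfrac12\ln(1-\varepsilon^2)\,\E_0N_w\le\varepsilon^2K/2^n\le\tfrac14.
\]
Pinsker's inequality gives $\E_wN_w\le K/2+K/\sqrt8$. The expected regret is therefore at least
\[
\frac{\varepsilon K}4\Big(\frac12-\frac1{\sqrt8}\Big)\ge\frac1{60}\min\{K,\sqrt{2^nK}\}.\qedhere
\]
\end{proof}

\end{document}
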